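\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hsig}{\hat\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Batching Proof of the Continuous-in-time Limit for Bayesian Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that the rescaled value of a Bayesian bandit converges to a solution of a Hamilton-Jacobi-Bellman (HJB) equation, a limit derived formally by Zhu, Izzo and Ying. Any policy can be imitated, at cost $O(K/N)$, by one that chooses among the $K$ arms only $N$ times. It is therefore enough to find the limiting law of a run of pulls of a single arm, and this law solves a first-order linear ODE. The proof needs no comparison principle or stochastic calculus, and no Lipschitz or growth condition. We also show that the optimal policies converge in a locally averaged sense. Two further assertions of the original paper, pointwise convergence of the policies and optimality of the greedy rule in the presence of diffusion, are shown to be false.
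\end{abstract}

\section{Introduction}

The Bayesian study of bandit problems goes back to \cite{thompson} and \cite{bradt}. For a finite horizon $n$, backward induction gives the optimal policy, but the computation grows quickly with $n$. This motivates the search for a limiting problem from which $n$ has disappeared.

The main result of \cite{ziy}, stated in the Summary of their Section~3.2, identifies such a problem: if the rescaled predictive moments of the rewards converge, then the rescaled optimal value converges to a solution of an HJB equation, and the optimal policy converges to the maximizer in that equation. Their derivation is formal. It expands the value function in a Taylor series, although this function need not be differentiable, and it presupposes that the limit exists.

The difficulty in a rigorous proof is to pass to the limit through $n$ nested maximizations. In this paper, we remove that difficulty with a counting argument. A reward that is drawn too early can be stored and used later, so a fixed number of decisions is almost as good as $n$. The paper makes three contributions.
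\begin{itemize}
\item We prove that the value converges to a viscosity solution, for structured and unstructured bandits and for every scaling factor. Beyond the original setting, we assume only convergence of the moments, understood along convergent sequences of states.
\item We prove that the optimal policies converge in the sense of local frequencies of pulls. Pointwise convergence can fail, even when the maximizer is unique.
\item We show that the closed-form policy in Theorem~6 of \cite{ziy} is not optimal in general. It is optimal without diffusion, and we bound its loss otherwise.
\end{itemize}

The closest rigorous result we know is due to \cite{adusumilli}, who treats normal rewards by viscosity methods and reaches other families through limits of experiments. The standard route to such theorems is that of \cite{bs}. It rests on a comparison principle for a degenerate second-order equation, and hence on the theory in \cite{cil}. Other routes use relaxed controls on path space \citep{kd}, or piecewise constant controls analyzed by mollification and shaking of the coefficients \citep{krylov,jpr}. We also use piecewise constant controls, an idea found already in \cite{nisio}, but estimate their loss by counting. Our queues are borrowed from work on delayed feedback \citep{joulani}. The one-arm limit uses the basic computation of \cite{stein}, and its density is a form of Tweedie's formula \citep{efron}. For continuous limits in frequentist settings, see \cite{fan} and \cite{kobzar}.

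\section{Bayesian Bandits}

For each horizon $n$ we are given a $K$-armed bandit. An environment $\nu$ is drawn from a prior, and given $\nu$ each arm pays i.i.d.\ rewards. All of these data may depend on $n$. We use rescaled units throughout: rewards are divided by a scaling factor $f(n)$, and numbers of rounds and pulls by $n$.

The \emph{state} $x=(s,q)\in\R^K\times[0,1]^K$ lists the cumulative reward and the number of pulls of each arm. As in \cite{ziy}, the posterior is assumed to depend on the history only through the state. Thus there are a set $\X_n$ of states and a kernel $\rho_n$ with the following property. If play starts from $x\in\X_n$ with $\nu\sim\rho_n(\cdot|x)$, then the state stays in $\X_n$, and the law of $\nu$ given the history is $\rho_n(\cdot|\text{current state})$.

Under $\E_x$, we draw $\nu\sim\rho_n(\cdot|x)$ and then, independently for each arm $k$, the sequence $\xi_{k,1},\xi_{k,2},\dots$ of rewards that its successive pulls will return \citep[Section~4.6]{ls}. We assume that fourth moments are finite, and put
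\[
\theta_k=n\E[\xi_{k,1}|\nu],\qquad a_k=n\E[\xi_{k,1}^2|\nu],\qquad c_k=n\E[\xi_{k,1}^4|\nu],\qquad \Theta=\max_k|\theta_k|.
\]
The first two rescaled predictive moments are $\mu^n_k(x)=\E_x\theta_k$ and $\sigma^n_k(x)^2=\E_xa_k$.

Let $D_n$ consist of the points $z=(t,x)$ with $nt\in\mathbb Z$, $x\in\X_n$ and $\max_kq_k\le t\le1$. If a policy started at $z$ pulls arm $k$ in $T_k$ of the remaining $n(1-t)$ rounds, its expected reward is
\begin{equation}\label{eq:reward}
\frac1n\,\E_x\sum_k\theta_kT_k .
\end{equation}
The value $v_n(z)$ is the maximum of \eqref{eq:reward} over all policies. It vanishes at $t=1$ and satisfies
\begin{equation}\label{eq:bellman}
v_n(z)=\max_k\Big\{\frac1n\mu^n_k(x)+\E_x\,v_n(z+\Delta_k)\Big\},\qquad \Delta_k=\Big(\frac1n,\ \xi_{k,1}e_k,\ \frac{e_k}n\Big),
\end{equation}
where $e_k$ is the $k$-th basis vector. By \eqref{eq:reward}, any continuation value from a later point of the play satisfies
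\begin{equation}\label{eq:dom}
|\text{continuation value}|\le\E_x[\Theta\,|\,\text{history}].
\end{equation}

\section{Continuous Limits by Batching}

\subsection{An illustrative example}\label{sec:example}

Let $f(n)=\sqrt n$, and let the unscaled rewards of arm $k$ be $\mathcal N(\theta_k/\sqrt n,1)$. The vector $\theta$ has a fixed prior with $\E\Theta<\infty$, and its coordinates may be dependent. Write $v_n$ for the value at the origin.

At horizon $nN$, split the rounds into $N$ batches of length $n$, and require the learner to keep one arm throughout each batch. The rescaled sum of a batch has law $\mathcal N(\theta_k/N,1/N)$ and is sufficient for $\theta$. This is also the law of a single rescaled reward at horizon $N$, so the batched problem has value exactly $v_N$. The following lemma, valid for every Bayesian bandit, bounds the price of the restriction.

\begin{lemma}\label{lem:batch}
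Let $z=(t,x)\in D_n$. Split the remaining rounds into consecutive batches of prescribed lengths, each at most $m$. Let $V$ be the best expected reward among policies that pull one arm per batch. Then
\[
0\le v_n(z)-V\le\frac{2Km}{n}\,\E_x\Theta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:batch}. In the example it gives $0\le v_{nN}-v_N\le 2K\E\Theta/N$. Exchanging $n$ and $N$, we find $|v_n-v_N|\le2K\E\Theta/\min(n,N)$. Hence $v_n$ has a limit $v$, and
\begin{equation}\label{eq:rate}
0\le v-v_n\le 2K\,\E\Theta/n .
\end{equation}
In general, the batched problem still depends on the horizon, and we must show that it converges.

\subsection{From Bayesian bandits to the limiting value}

Suppose that $\X_n$ converges to a set $\X$: every point of $\X$ is a limit of points $x_n\in\X_n$, and every cluster point of any sequence $x_n\in\X_n$ lies in $\X$. In \cite{ziy}, $\X=\R^K\times[0,1]^K$. Our hypothesis is that, for every $k$,
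\begin{equation}\label{eq:A}
\mu^n_k(x_n)\to\hmu_k(x),\qquad \sigma^n_k(x_n)\to\hsig_k(x),\qquad \E_{x_n}c_k\to0\qquad\text{whenever }\X_n\ni x_n\to x .
\end{equation}
These are the conditions (10) of \cite{ziy} for the moments of orders $1$, $2$ and $4$. They are written there at a fixed $x$. Since $nq$ need not be an integer vector, a fixed $x$ is usually not a state, and we read the limits along sequences of states.

By a diagonal argument, a limit in the sense of \eqref{eq:A} is continuous. We extend it continuously to the ambient space, and the convergence is then uniform on bounded subsets of $\X_n$. We therefore call such convergence \emph{locally uniform}. The same applies to functions on $D_n$, which converges to $D=\{(t,x):x\in\X,\ \max_kq_k\le t\le1\}$.

The limiting equation is
\begin{equation}\label{eq:hjb}
\max_kH_kv=0,\quad v(1,\cdot)=0,\qquad\text{where}\quad H_kv=\partial_tv+\partial_{q_k}v+\hmu_k\partial_{s_k}v+\tfrac12\hsig_k^2\partial^2_{s_k}v+\hmu_k .
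\end{equation}
A \emph{test function} is a compactly supported $C^1$ function of $(t,s,q)$ with continuous second derivatives in $s$. A continuous $v$ on $D$ with $v(1,\cdot)=0$ is a \emph{viscosity solution} if the following holds for all test functions $\phi$ and all $z\in D$ with $t<1$: $\max_kH_k\phi(z)\ge0$ when $v-\phi$ has a local maximum on $D$ at $z$, and $\max_kH_k\phi(z)\le0$ when it has a local minimum. Below, $B_r$ is the closed sup-norm ball of radius $r$ around $z$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(a)] The values $v_n$ converge locally uniformly to a continuous function $v$ on $D$, determined by $\hmu$ and $\hsig$.
\item[(b)] The function $v$ is a viscosity solution of \eqref{eq:hjb}.
\item[(c)] Suppose that $v$ agrees with a test function $\phi$ near $z=(t,x)\in D$, where $t<1$. Let $r>0$ be small, and run a Bayes-optimal policy from $z_n\to z$ until it leaves $B_r$. The expected number of rounds is of order $n$, while the expected number of pulls of arms outside $\argmax_kH_k\phi(z)$ is $o(n)$.
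\end{enumerate}
\end{theorem}

The smoothness in (c) gives the maximizer its meaning. From now on, $D_n\ni z_n=(t_n,x_n)\to z=(t,x)$ with $x=(s,q)$, and $\E=\E_{x_n}$. We need two facts about pulling a single arm. Neither involves any optimization.

\begin{lemma}\label{lem:ui}
If $t<1$, then $\Theta$ is uniformly integrable as $n$ varies. If $t=1$, then $(1-t_n)\E\Theta\to0$.
\end{lemma}

\begin{lemma}\label{lem:arm}
Let $m\le n(1-t_n)$ and $m/n\to h>0$. Then $\xi_{k,1}+\dots+\xi_{k,m}$ converges in law to a variable $Y_k$. If $\hsig_k(x)=0$, then $Y_k=h\hmu_k(x)$. Otherwise $Y_k$ has density proportional to
\[
y\mapsto\exp\Big(\frac1{\hsig_k(x)^2}\int_0^y\Big[\hmu_k(s+we_k,q+he_k)-\frac wh\Big]dw\Big).
\]
\end{lemma}

The proofs are in Appendices~\ref{app:ui} and~\ref{app:arm}. Lemma~\ref{lem:ui} is immediate when $\E\Theta^2$ stays bounded, as in the usual models. It needs a proof only because we assume nothing about the priors.

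\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $t=1$, then $|v_n(z_n)|\le(1-t_n)\E\Theta\to0$. Let $t<1$. Define $u^0=0$ and
\begin{equation}\label{eq:uN}
u^N(z)=\max_k\Big\{h\hmu_k(x)+\E\,u^{N-1}(t+h,\ s+Y_ke_k,\ q+he_k)\Big\},\qquad h=\frac{1-t}N,
\end{equation}
with $Y_k$ as in Lemma~\ref{lem:arm}. Split the rounds remaining at $z_n$ into $N$ batches whose lengths satisfy $m_j/n\to h$, and let $V^N_n(z_n)$ be the batched value. We claim that $V^N_n(z_n)\to u^N(z)$, for all such sequences and splittings.

Conditioning on the first batch gives
\[
V^N_n(z_n)=\max_k\Big\{\frac{m_1}n\mu^n_k(x_n)+\E\,V^{N-1}_n(Z_{n,k})\Big\},\qquad V^0_n=0,
\]
where $Z_{n,k}$ is the point reached after $m_1$ pulls of arm $k$. This proves the claim for $N=1$. For $N>1$, Lemma~\ref{lem:arm} shows that $Z_{n,k}$ converges in law to $(t+h,s+Y_ke_k,q+he_k)$. By Skorokhod's representation we may take the convergence to be almost sure, and the induction hypothesis then applies to $V_n^{N-1}(Z_{n,k})$ pathwise. These variables are uniformly integrable by \eqref{eq:dom} and Lemma~\ref{lem:ui}. Their means therefore converge, and the claim follows.

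Now $M=\limsup_n\E\Theta$ is finite, and Lemma~\ref{lem:batch} yields
\begin{equation}\label{eq:sandwich}
u^N(z)\le\liminf_nv_n(z_n)\le\limsup_nv_n(z_n)\le u^N(z)+\frac{2KM}N .
\end{equation}
Letting $N\to\infty$, we see that $v(z)=\lim_Nu^N(z)$ exists and that $v_n(z_n)\to v(z)$. The limit does not depend on the sequence $z_n$, so the convergence is locally uniform and $v$ is continuous.
\end{proof}

\subsection{From the limiting value to the HJB equation}

Once convergence is known, the equation and the policy both follow from one inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For a test function $\phi$, set $H^n_k\phi(z)=\mu^n_k(x)+n\E_x[\phi(z+\Delta_k)-\phi(z)]$. Expand $\phi$ to first order in $(t,q_k)$ and to second order in $s_k$. For every $\eps>0$, the remainder is at most $\eps(\xi_{k,1}^2+n^{-1})+C_\eps(\xi_{k,1}^4+n^{-2})$ in absolute value. Hence \eqref{eq:A} gives $H^n_k\phi\to H_k\phi$ locally uniformly.

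Let $t+2r<1$. Run a policy from $z_n$, let $Z_i$ be the point reached after $i$ pulls, and let $A_i$ be the arm chosen there. Let $\tau$ be the first $i$ with $Z_i\notin B_r$. Since time is one of the coordinates, $\tau\le n(1-t_n)$ for large $n$. Summing \eqref{eq:bellman} up to $\tau$ gives
\begin{equation}\label{eq:key}
(v_n-\phi)(z_n)-\E(v_n-\phi)(Z_\tau)\ \ge\ \frac1n\,\E\sum_{i<\tau}H^n_{A_i}\phi(Z_i),
\end{equation}
with equality for an optimal policy. We record two estimates.

First, $\liminf_n\E\tau/n>0$. Indeed, $|Z_\tau-z_n|\ge r/2$ for large $n$. On the other hand, $\mu^n$ and $\sigma^n$ are bounded on $B_r$, so expanding the squared Euclidean norm one pull at a time gives $\E|Z_\tau-z_n|^2\le C\,\E\tau/n$.

Second, for large $n$,
\[
\P(Z_\tau\notin B_{2r})\le\sum_kn\P(|\xi_{k,1}|>r)\le r^{-4}\sum_k\E c_k\to0 .
\]
By \eqref{eq:dom} and Lemma~\ref{lem:ui}, this event contributes $o(1)$ to the left side of \eqref{eq:key}. By (a), that side is therefore at least $-o(1)$ if $z$ maximizes $v-\phi$ on $D\cap B_{2r}$, and at most $o(1)$ if $z$ minimizes it.

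Suppose that $z$ is a local maximum of $v-\phi$ and that $H_k\phi(z)<0$ for all $k$. Take $r$ small and use an optimal policy. By the first estimate, the right side of \eqref{eq:key} stays below a negative constant, which contradicts equality. Suppose instead that $z$ is a local minimum and that $H_k\phi(z)>0$ for some $k$. Take $r$ small and always pull arm $k$. The right side now stays above a positive constant, again a contradiction. This proves (b).

In (c), take $r$ so small that $v=\phi$ on $D\cap B_{2r}$. For an optimal policy, both sides of \eqref{eq:key} tend to $0$. By (b), $\max_kH_k\phi=0$ on $D\cap B_r$, so all summands are at most $o(1)$, uniformly. If $r$ is small, the summands with $A_i\notin\argmax_kH_k\phi(z)$ are below a fixed negative constant. Their expected number is therefore $o(n)$. The first estimate gives the remaining assertion.
\end{proof}

\begin{remark}[The policies need not converge pointwise]\label{rmk:policy}
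Take $K=2$ and $f(n)=n$. In unscaled units, arm~1 always pays $0$. Arm~2 always pays $n\log n$ in a rare environment of prior probability $n^{-2}$, and otherwise always pays $-1$. For $q_2>0$, the posterior is concentrated on the rare environment if $s_2\ge\frac12\log n$, and on the usual one if not.

On a bounded set of states and for large $n$, the rescaled moment of order $p\ge2$ is at most $(\log n)^p/n+n^{1-p}$ in absolute value. Thus \eqref{eq:A} holds, as do the conditions on all higher moments, with $\hmu=(0,-1)$ and $\hsig=0$. Hence $v=0$, and arm~1 is the unique maximizer everywhere.

However, trying arm~2 for the first time with $j$ rounds left, and then playing optimally, earns $j(\log n)/n-(1-n^{-2})$. This increases with $j$ and is positive for $j=n\ge3$. So the optimal first pull is arm~2 for every $n\ge3$, and the averaging in (c) cannot be dropped.
\end{remark}

\subsection{Three common bandits}

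Theorem~\ref{thm:main} covers the Bernoulli, normal and linear models of \citet[Section~3.4.1]{ziy} when the limiting prior precision is positive (definite). In each model, $\mu^n_k$ is a rational function of the state with convergent coefficients and a denominator bounded away from zero. In the first two, its limit is
\begin{equation}\label{eq:drift}
\hmu_k(s,q)=\frac{s_k+\alpha_k}{q_k+\beta_k},\qquad\beta_k>0 .
\end{equation}
For rewards $\pm\gamma(n)$, we have $a_k=n\gamma(n)^2/f(n)^2\to\hsig^2$ and $c_k=a_k^2/n$. The sets of reachable states converge whenever $n\gamma(n)/f(n)$ has a limit in $[0,\infty]$. In the other two models, $\xi_{k,1}\sim\mathcal N(\theta_k/n,\sigma_n^2/n)$ with $\sigma_n\to\hsig$, and $\theta_k$ is normal with locally bounded mean and variance. Hence $\E_xa_k=\sigma_n^2+O(1/n)$ and $\E_xc_k=O(1/n)$ locally uniformly, and \eqref{eq:A} holds.

\section{Exact solution of the limiting problem}

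For the drift \eqref{eq:drift} and a constant $\hsig$, \cite{ziy} consider the control problem
\[
\text{maximize}\quad J(\pi)=\E\int_t^1\sum_k\pi_k(\hmu_k-\lambda\log\pi_k)\,d\tau,\qquad dq_k=\pi_k\,d\tau,\quad ds_k=\hmu_k\pi_k\,d\tau+\hsig\sqrt{\pi_k}\,dB_k .
\]
Here $\pi$ is an adapted probability vector and $\lambda\ge0$. The Brownian motions $B_k$ are independent, so that for $\lambda=0$ the HJB equation is \eqref{eq:hjb}. Their Theorem~6 asserts that the \emph{myopic rule} is optimal. This rule plays an arm with the largest $\hmu_k$ if $\lambda=0$, and takes $\pi_k\propto e^{\hmu_k/\lambda}$ if $\lambda>0$.

\begin{proposition}\label{prop:exact}
\begin{enumerate}
\item[(a)] Every control that follows the myopic rule is within $\hsig/\min_k\beta_k$ of optimal. In particular, it is optimal when $\hsig=0$.
\item[(b)] Let $K=2$, $\hsig=1$, $\alpha_1=-1/10$, $\beta_1=1$ and $\alpha_2=0$, and start from the origin at $t=0$. If $\beta_2$ is large enough and $\lambda\ge0$ is small enough, the myopic rule is not optimal.
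\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exact}. For $\hsig=0$ it reduces to the original argument. For $\hsig>0$, that argument replaces $\hmu_k$ by its constant mean inside $\E[\pi_k\hmu_k]$, which is not valid because $\pi_k$ depends on the path. The failure of the greedy rule agrees with classical work on Brownian bandits \citep{chernoff,karatzas}.

\section{Discussion}

We obtained the continuous limit from a counting lemma and a limit theorem for one arm. The argument has three consequences.
\begin{itemize}
\item {\bf Existence without uniqueness.} The recursion \eqref{eq:uN} identifies the limit directly. Uniqueness for \eqref{eq:hjb} is a separate classical result for bounded Lipschitz coefficients, quoted as Proposition~1 in \cite{ziy}. We neither use nor reprove it, which is why unbounded drifts such as \eqref{eq:drift} need no extra work.
\item {\bf First-order accuracy.} By \eqref{eq:sandwich}, $u^N$ approximates $v$ with error $O(1/N)$, even where $v$ is not smooth. For general controlled diffusions, the corresponding bound of \cite{jpr} is $O(N^{-1/4})$.
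\item {\bf A rate for normal rewards.} The bound \eqref{eq:rate} holds for every prior with a finite first moment. A rate in $n$ for other rewards would require a quantitative form of \eqref{eq:A} and of Lemma~\ref{lem:arm}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Adusumilli(2025)]{adusumilli} K.~Adusumilli. Risk and optimal policies in bandit experiments. \emph{Econometrica}, 93(3):1003--1029, 2025.
\bibitem[Barles and Souganidis(1991)]{bs} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.
\bibitem[Bradt et~al.(1956)]{bradt} R.~N. Bradt, S.~M. Johnson, and S.~Karlin. On sequential designs for maximizing the sum of $n$ observations. \emph{Ann. Math. Statist.}, 27:1060--1074, 1956.
\bibitem[Chernoff and Ray(1965)]{chernoff} H.~Chernoff and S.~N. Ray. A Bayes sequential sampling inspection plan. \emph{Ann. Math. Statist.}, 36:1387--1407, 1965.
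\bibitem[Crandall et~al.(1992)]{cil} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27:1--67, 1992.
\bibitem[Efron(2011)]{efron} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 106:1602--1614, 2011.
\bibitem[Fan and Glynn(2021)]{fan} L.~Fan and P.~W. Glynn. Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232, 2021.
\bibitem[Jakobsen et~al.(2019)]{jpr} E.~R. Jakobsen, A.~Picarelli, and C.~Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.
\bibitem[Joulani et~al.(2013)]{joulani} P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.
\bibitem[Karatzas(1984)]{karatzas} I.~Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. \emph{Ann. Probab.}, 12:173--192, 1984.
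\bibitem[Kobzar and Kohn(2022)]{kobzar} V.~A. Kobzar and R.~V. Kohn. A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767, 2022.
\bibitem[Krylov(1999)]{krylov} N.~V. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4(2):1--19, 1999.
\bibitem[Kushner and Dupuis(2001)]{kd} H.~J. Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, second edition, 2001.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Nisio(1976)]{nisio} M.~Nisio. On a non-linear semi-group attached to stochastic optimal control. \emph{Publ. Res. Inst. Math. Sci.}, 12:513--537, 1976.
\bibitem[Stein(1986)]{stein} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
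\bibitem[Thompson(1933)]{thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.
\bibitem[Zhu et~al.(2023)]{ziy} Y.~Zhu, Z.~Izzo, and L.~Ying. Continuous-in-time limit for Bayesian bandits. \emph{J. Mach. Learn. Res.}, 24(305):1--35, 2023. Numbering follows arXiv:2210.07513.
\end{thebibliography}

\appendix
\section*{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:batch}}\label{app:batch}

Clearly $V\le v_n(z)$. Given any policy $\pi$, the batched learner simulates it while keeping one queue of unread rewards for each arm. When $\pi$ asks for arm $k$, it reads the oldest reward in queue $k$. If that queue is empty, the learner first refills it by spending the next batch on arm $k$. Since $\pi$ needs $n(1-t)$ rewards in total, every batch is eventually spent, and the simulation stops at that point.

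Let $T_k'$ count the learner's pulls of arm $k$. Let $T_k$ count those of $\pi$ when it is run to the end on the same reward sequences. A queue never holds more than $m$ rewards, so $T_k'\le T_k+m$. Since $\sum_kT_k'=\sum_kT_k$, we get $\sum_k|T_k-T'_k|\le2Km$. By \eqref{eq:reward}, the two expected rewards differ by at most $2Km\,\E_x\Theta/n$. \qed

\subsection{Proof of Lemma~\ref{lem:ui}}\label{app:ui}

In this appendix and the next, we pull a single arm and drop its index. Write $S_i=\xi_1+\dots+\xi_i$, and let $X_i$ be the state after $i$ pulls. The idea is that a large $|\theta|$ would drive $S_i$ out of $[-1,1]$ quickly and so show up in the posterior mean, which is locally bounded.

Let $n$ be large, and let $C$ bound $|\mu^n|$ and $(\sigma^n)^2$ within sup-distance $2$ of $x_n$. Take $0<\delta\le1-t_n$ with $n\delta$ an integer, and put
\[
\tau=\min\{i:|S_i|>1\text{ or }i=n\delta\},\qquad T=\E[\tau|\nu]/n,\qquad W=S_\tau\mathbf 1\{|S_\tau|\le2\}.
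\]
We have $S_\tau^2=\sum_{i<\tau}(2S_i\xi_{i+1}+\xi_{i+1}^2)$, with $|S_i|\le1$ in each term. Conditioning each term on the past gives $\E S_\tau^2\le3C\delta$. Conditioning also on $\nu$ gives $\E[S_\tau^2|\nu]\le(2|\theta|+a)T$. Since $1\le\tau/(n\delta)+S_\tau^2$, we obtain
\begin{equation}\label{eq:T}
1\le(\delta^{-1}+2|\theta|+a)\,T .
\end{equation}

If $|S_\tau|>2$, then $|\xi_\tau|>1$ and $|S_\tau|\le2\xi_\tau^4$. Hence $|S_\tau-W|\le2\sum_{i\le\tau}\xi_i^4$, and Wald's identity gives $|\E[W|\nu]-\theta T|\le2cT$. It follows that $\theta\,\E[W|\nu]\ge\theta^2T/2$ when $|\theta|\ge4c$. When $|\theta|<4c$, we have $\theta W\ge-8c$. On the other hand, $\E[\theta W]=\E[\mu^n(X_\tau)W]\le C\sqrt{3C\delta}$. Therefore
\[
\E\big[\theta^2T;\ |\theta|\ge4c\big]\le\eta:=2C\sqrt{3C\delta}+16\,\E c .
\]
Let $L,\eps>0$. If $|\theta|>\max(L,4c,\eps a)$, then \eqref{eq:T} gives $|\theta|\le((\delta L)^{-1}+2+\eps^{-1})\theta^2T$. Thus
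\[
\E\big[|\theta|;\ |\theta|>L\big]\le4\,\E c+\eps C+\big((\delta L)^{-1}+2+\eps^{-1}\big)\eta .
\]
Recall that $\E c\to0$. If $t<1$, take $L$ large, $\delta=\lceil n/L\rceil/n$ and $\eps=L^{-1/4}$. The upper limit in $n$ of the right side is $O(L^{-1/4})$, which proves uniform integrability. If $t=1$, we may assume $t_n<1$. Taking $\delta=1-t_n$ and $L=\eps=1$ gives $\delta\,\E|\theta|\le O(\delta)+\eta\to0$. Both conclusions pass to $\Theta\le\sum_k|\theta_k|$. \qed

\subsection{Proof of Lemma~\ref{lem:arm}}\label{app:arm}

Write $\sigma=\hsig(x)$. The rewards are i.i.d.\ given $\nu$, so
\begin{equation}\label{eq:var}
\E\Big(\theta-\frac niS_i\Big)^2\le\frac ni\,\E a,\qquad \E\Big(a-\frac ni\sum_{j\le i}\xi_j^2\Big)^2\le\frac ni\,\E c .
\end{equation}
The first bound and Lemma~\ref{lem:ui} give $\E|S_i|\le C\sqrt{i/n}$ for $i\le m$. In particular, $S_m$ is tight.

\paragraph{The variance stays constant.} The posterior mean $\sigma^n(X_i)^2$ is the best mean-square estimate of $a$ from $i$ rewards. So \eqref{eq:var} gives
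\begin{equation}\label{eq:best}
\E\big(a-\sigma^n(X_i)^2\big)^2\le\frac ni\,\E c .
\end{equation}
Take $i=\lceil\delta n\rceil$, and let $n\to\infty$ and then $\delta\to0$. In this limit the right side vanishes and $X_i\to x$ in probability. By \eqref{eq:A}, it follows that $a\to\sigma^2$ in probability. Now \eqref{eq:best} with $i=m-1$ shows that $\sigma^n(X_{m-1})^2\to\sigma^2$ in probability.

\paragraph{The case $\sigma=0$.} Here $\E a\to0$. The same argument, applied to the first bound in \eqref{eq:var} and the posterior mean $\mu^n(X_i)$, gives $\theta\to\hmu(x)$ in probability. That bound with $i=m$ then gives $S_m\to h\hmu(x)$.

\paragraph{The case $\sigma>0$.} Let $\phi\in C_c^\infty(\R)$. Exchangeability and Taylor's formula give
\[
\E[S_m\phi(S_m)]=m\,\E[\xi_m\phi(S_{m-1}+\xi_m)]
=\frac mn\,\E\big[\mu^n(X_{m-1})\phi(S_{m-1})+\sigma^n(X_{m-1})^2\phi'(S_{m-1})\big]+o(1),
\]
because $m\E|\xi_m|^3\le(\E a\,\E c)^{1/2}\to0$. Let $p$ be a subsequential limit of the laws of $S_m$. It is also the limit for $S_{m-1}$, since $\E\xi_m^2\to0$. Only bounded states contribute to the right side, so we may pass to the limit and divide by $h\sigma^2$:
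\[
\int(\phi'+g\phi)\,dp=0,\qquad g(y)=\frac{\hmu(s+ye_k,q+he_k)-y/h}{\sigma^2}.
\]
By approximation, this holds for all $\phi\in C^1_c(\R)$. Put $G(y)=\int_0^yg$ and take $\phi=\psi e^{-G}$. Then $\int\psi'e^{-G}dp=0$ for every $\psi\in C_c^1(\R)$, so $e^{-G}p$ is a multiple of Lebesgue measure. Hence every subsequential limit has the stated density. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Along any controlled path, It\^o's formula gives $d\hmu_k=\hsig\sqrt{\pi_k}\,(q_k+\beta_k)^{-1}dB_k$. Thus $\hmu$ is a martingale with $\E|\hmu(\tau)-\hmu(t)|^2\le d^2$, where $d=\hsig/\min_k\beta_k$. The integrand of $J$ is at most $F(\hmu)$, where $F(\mu)=\lambda\log\sum_ke^{\mu_k/\lambda}$ for $\lambda>0$ and $F(\mu)=\max_k\mu_k$ for $\lambda=0$. The myopic rule attains equality. Since $F$ is convex and $1$-Lipschitz,
\[
(1-t)F(\hmu(t))\le J(\text{myopic})\le\sup_\pi J(\pi)\le(1-t)F(\hmu(t))+d .
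\]
This proves (a).

For (b), play arm~1 until time $1/2$, and then keep the arm with the larger drift. At that time $\hmu_2=0$ and $\hmu_1=-\frac1{10}+U$, where $U\sim\mathcal N(0,1/3)$ and $\E U^+>0.23$. This control earns at least
\[
-\tfrac1{20}+\tfrac12\big(-\tfrac1{10}+0.23\big)=0.015 .
\]
Under the myopic rule, consider the martingale $R=\hmu_1-\hmu_2$, which starts at $-1/10$. Until it reaches $-1/20$, we have $\pi_1\le\eps:=e^{-1/(20\lambda)}$, with $\eps=0$ if $\lambda=0$. Its quadratic variation up to that time is at most $\eps+\beta_2^{-2}$. By Chebyshev's inequality, it reaches $-1/20$ by time $1$ with probability $p\le400(\eps+\beta_2^{-2})$. For $\beta_2\ge1$ we have $\E(R(\tau)-R(0))^2\le1$, so the Cauchy-Schwarz inequality gives $\E R(\tau)^+\le\sqrt p$. Finally, $F(\hmu)\le\hmu_2+R^++\lambda\log2$ and $\E\hmu_2=0$. Hence
\[
J(\text{myopic})\le\sqrt p+\lambda\log2,
\]
which is less than $0.015$ for large $\beta_2$ and small $\lambda$. \qed

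\end{document}
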